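# Q-Learning for Two-Player Stochastic Games with Missing Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discounted zero-sum stochastic game can be solved from few samples when its transition model is linear in given features. We study incomplete features: the model is linear in $K$ given features and $k$ further features, about which nothing is known. Let $H=1/(1-\gamma)$ and normalize values to $[0,1]$. For fixed $K\ge3$, $k$, number of actions and small accuracy, we prove that the minimax sample complexity is $H^{k+1+o(1)}$, with no dependence on the number of states. Each missing feature therefore costs exactly one factor of the horizon. The algorithm needs no class of candidate features or strategies. Its analysis rests on the fact that small *relative* errors in a low-rank transition model barely change the value of the game. We also show that the accuracy regime matters: if one player may reply to the other within a round, then accuracy of order $1/H$ can require $\Omega(H^{2k+2})$ samples.

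## 1 Introduction

In a two-player turn-based stochastic game (2-TBSG), each state belongs to one of two players, who respectively maximize and minimize a discounted reward. Jia, Yang and Wang (2019) showed that such a game can be solved with a sampling oracle at a cost independent of its size. Their method requires the transition model to be embedded in known features.

This requirement raises two difficulties:

- The available features may omit a few variables that drive the dynamics.
- A single omitted variable can change the transition model by a constant in total variation. Misspecification bounds, whose error grows like this distance times the horizon, then say nothing.

We ask how many samples are needed when $k$ features are missing. The missing features are arbitrary functions on an arbitrarily large state space, so they cannot be tabulated or learned by regression on the state. Ignoring all features and searching the game tree takes a number of samples exponential in $H$.

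We determine the answer at fixed normalized accuracy. Our algorithm finds near-equilibrium strategies with

$$H^{k+1}\exp\Big(O\big(\sqrt{\log H\,\log\log H}\big)\Big)$$

samples (Theorem 1). Every algorithm needs $\Omega(H^{k+1})$ samples, even with one player, two actions and three given features (Theorem 2). For $k=0$ this agrees with the usual cubic dependence on the horizon, once the accuracy is rescaled.

The algorithm replaces each missing feature by a quantity that it measures through simulation. Later measurements call earlier ones, so their costs multiply. Value iteration normally needs each expectation to accuracy $1/H$, and estimating by averages would cost $H^2$ per feature. We show that low rank makes a constant relative accuracy for rare transitions sufficient, up to a logarithm. We then build an estimator that achieves this at cost $H^{1+o(1)}$.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 presents the estimator and Section 5 the learning algorithm. Section 6 states the upper and lower bounds. Complete proofs are in the appendix.

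## 2 Related Works

Stochastic games go back to Shapley (1953). Sidford et al. (2020) and Cui and Yang (2021) give optimal sample bounds for tabular 2-TBSG. For complete features, see Yang and Wang (2019), Jia et al. (2019) and Cui and Yang (2020). For linear Markov decision processes (MDPs), Kitamura et al. (2023) match the lower bound of Weisz et al. (2022) at small accuracy. Where these works allow imperfect features, they incur an error that more samples do not remove. We use the pessimistic estimates of Sidford et al. (2018) and the two-sided construction of Jia et al. (2019).

For unknown features, Agarwal et al. (2020) and Mhammedi et al. (2023) assume a function class containing the true representation. Sam, Chen and Yu (2023) need no such class, but their bounds grow with the number of states. Sparse sampling (Kearns, Mansour and Ng, 2002) needs neither a class nor a small state space, but is exponential in $H$. Krishnamurthy, Li and Sekhari (2025) study which forms of simulator access allow a learner to compete with a given policy class.

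The closest work is by Sekhari et al. (2021). In an episodic MDP of rank $d$ with $A$ actions, they compete with a policy class $\Pi$ using $\tilde O(H^{4d}A^{3d}\log|\Pi|/\epsilon^2)$ episodes. Their lower bound has horizon exponent about $d/2$. We have a stronger oracle but no policy class, and we compete with the equilibrium of a game. Proposition 2 develops their observation that low rank imposes a linear recurrence on expected rewards. Theorem 2 adapts their combination lock. We know of no earlier result that identifies the exponent of $H$, even for one player.

Relative perturbation bounds are known for Markov chains (O'Cinneide, 1993) and stochastic games (Solan, 2003), with a factor proportional to the number of states. Proposition 1 is an analogue in terms of rank. It uses the expectiles of Newey and Powell (1987). Generating features from Bellman backups appears in Parr et al. (2007), and growing a table of tests from counterexamples follows Angluin (1987). Sampling at several accuracies is the idea of multilevel Monte Carlo (Giles, 2008; Syed and Wang, 2023).

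## 3 Preliminaries

**Basics of 2-TBSG.** A game has a finite state set $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, and a discount factor $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$. Each pair $x=(s,a)$ has a known reward $r(x)\in[0,1]$ and an unknown transition law $P_x$. One call to the sampling oracle returns a draw from $P_x$ for a chosen $x$.

We normalize rewards to $\bar r=(1-\gamma)r$, so all values lie in $[0,1]$. Our accuracy $\epsilon$ corresponds to $\epsilon H$ in the units of Jia et al. (2019). The equilibrium values satisfy

$$Q^*=\bar r+\gamma Pv^*,\qquad v^*=\mathsf MQ^*,$$

where $\mathsf MQ(s)$ is $\max_aQ(s,a)$ at states of Player 1 and $\min_aQ(s,a)$ at states of Player 2.

Our upper bound also covers *general rounds*. Here each state carries a known finite zero-sum game with outcome set $\mathcal A$, and $\mathsf MQ(s)$ is its value for the payoffs $Q(s,\cdot)$. Examples are simultaneous moves, or a move followed by a reply.

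**Definition 1.** An algorithm receives an initial state $s_0$ and outputs strategies $\pi_1,\pi_2$. These may be randomized, depend on time, and call the oracle. The algorithm is *$(\epsilon,\delta)$-correct* if, with probability at least $1-\delta$,

$$\inf_{\bar\pi_2}V^{\pi_1,\bar\pi_2}(s_0)\ge v^*(s_0)-\epsilon,\qquad \sup_{\bar\pi_1}V^{\bar\pi_1,\pi_2}(s_0)\le v^*(s_0)+\epsilon .$$

Its *sample complexity* is at most $N$ if it draws at most $N$ samples in total before the first move, and at most $N$ between any two consecutive moves.

Sampling during play cannot be avoided. One missing feature can encode which of two actions wins at each state, and play may reach a state that has never been examined.

**Features and Probability Transition Model.** We are given features $\phi(x)\in\mathbb R^K$ and an integer $k\ge0$.

**Definition 2.** At most $k$ features are *missing* if

$$P_x(s')=\phi(x)^\top\psi(s')+\chi(x)^\top\xi(s')$$

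for some functions $\psi$ with values in $\mathbb R^K$ and $\chi,\xi$ with values in $\mathbb R^k$.

The functions $\psi,\chi,\xi$ are unknown and are not assumed bounded or nonnegative. Let $n=K+k$, and let $\mathcal F$ be the span of the coordinates of $\phi$ and $\chi$. Then $\dim\mathcal F\le n$, and $Pf\in\mathcal F$ for every $f:\mathcal S\to\mathbb R$.

**Assumption 1.** We are given a set $\mathcal K$ of $K$ pairs whose feature matrix $\Phi_{\mathcal K}$ is invertible, with $\|\phi(x)^\top\Phi_{\mathcal K}^{-1}\|_1\le L$ for all $x$ and a known $L\ge1$.

This follows from the assumption of Jia et al. (2019), and it concerns only the given features. For linearly independent features, a set of maximal determinant satisfies it with $L=K$. We change basis so that $\Phi_{\mathcal K}=I$.

**Notations.** Unmarked norms are sup norms, and $\operatorname{clip}_c$ is projection onto $[-c,c]$. For $\epsilon,\delta\in(0,1)$, set

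$$Z=AL(n+1)\epsilon^{-1}\log(2H/\delta).$$

We write $X\lesssim Y$ if $X\le Y\exp\big(C_k\sqrt{\log Z\,\log(HZ)}\big)$ for a constant $C_k$ depending only on $k$. In particular, every fixed power of $Z$ is $\lesssim1$.

A stationary rule $\pi$ for choosing actions at all states induces a Markov kernel $T^\pi$ on pairs, of rank at most $n$. For $b\ge0$ on pairs, let

$$U_b=\max_\pi\,(I-\gamma T^\pi)^{-1}b .$$

This is the optimal value of an MDP with reward $b$. It therefore bounds the discounted sum of $b$ under arbitrary play.

## 4 A Basic Look-Ahead Estimator

### 4.1 Algorithm and Parametrization

We use the following parameters.

- $\Lambda=65n\lceil\log_2H\rceil$, and $\rho$ is the largest power of $1/2$ such that $\eta:=20\rho\le\epsilon/(288\Lambda)$.
- $\alpha_0$ is the largest power of $1/2$ not exceeding $\epsilon/(8H)$. The *levels* are $\mathcal L=\{1,1/2,\dots,\alpha_0\}$. We write $\ell=|\mathcal L|$ and $\alpha'=\max\{\alpha/4,\alpha_0\}$.
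- $\mathcal U$ is the set of multiples of $\alpha_0/8$ in $[0,1]$.
- $\lambda$ is the least power of $2$ that is at least $\rho^{-2}\exp\sqrt{\log Z\log(HZ)}$, and $\theta=1/(288n\lambda)$.
- $p=\alpha_0/(112\ell)$ and $\iota=\log(4A\ell|\mathcal U|/p)$.

Note that $\ell,\iota,1/\rho=O(Z)$ and $\lambda,1/\theta\lesssim1$.

A *test* is a randomized procedure that takes a state, may call the oracle, and returns a number in $[-1,1]$. If $f$ is its mean, then $G=Pf$ belongs to $\mathcal F$. We can estimate $G(x)$ by running the test on successors of $x$.

Suppose we hold $m\le k$ such functions $G_1,\dots,G_m$ and pairs $x_1,\dots,x_m$. Let

$$\mathcal F_m=\operatorname{span}(\phi,G_1,\dots,G_m),\qquad \mathcal K_m=\mathcal K\cup\{x_1,\dots,x_m\}.$$

Let $\Pi_mF$ be the element of $\mathcal F_m$ that agrees with $F$ on $\mathcal K_m$. Define the weights $\omega(x)$ by $\Pi_mF(x)=\omega(x)^\top F|_{\mathcal K_m}$. We will maintain

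$$|(G_j-\Pi_{j-1}G_j)(x_j)|>\theta\qquad(1\le j\le m),\tag{1}$$

which makes these interpolations well defined.

For each iteration $t$ and level $\alpha$, Algorithm 1 defines a randomized estimator $\hat V_t^\alpha$ with values in $[0,1]$, starting from $\hat V_0^\alpha=0$. Its parameters are *tables* $w_{t,\alpha,u}\in[-1,1]^{\mathcal K_m}$, indexed by $u\in\mathcal U$. They store estimates, on $\mathcal K_m$, of

$$F_{t,\alpha,u}(x)=\mathbb E\,\operatorname{clip}_1\!\Big(\frac{\hat V_t^{\alpha'}(s')-u}{\lambda\alpha}\Big),\qquad s'\sim P_x .\tag{2}$$

The expectation includes a fresh run of the estimator, with its tables held fixed.

Put $g_y=\operatorname{clip}_{2y}-\operatorname{clip}_y$ and $g_y^-=g_y-2\rho|g_y|$. Both are nondecreasing, and

$$z=\operatorname{clip}_{\lambda\alpha}(z)+\sum_{y\in\mathcal L,\ y\ge\lambda\alpha}g_y(z)\qquad(|z|\le1).\tag{3}$$

The estimator applies this identity to the deviation of the next value from a candidate mean $u$. It predicts the first term from features and samples the others. A large deviation requires many samples to find, but only a coarse evaluation to recognize.

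> **Algorithm 1: the estimator $\hat Q_{t+1}^\alpha(x)$**
>
> 1. Compute an estimate $\hat\omega(x)$ of the weights, as in Lemma 1.
> 2. For each $y\in\mathcal L$ with $y\ge\lambda\alpha$, draw $n_y=\lceil32\ell\iota y/(\rho\alpha)\rceil$ states $s_{y,i}\sim P_x$. Run $\hat V_t^{\rho y}$ independently on each.
> 3. For each $u\in\mathcal U$, compute
> $$S(u)=\lambda\alpha\operatorname{clip}_1\big(\hat\omega(x)^\top w_{t,\alpha,u}\big)+\sum_y\frac1{n_y}\sum_i g_y^-\big(\hat V_t^{\rho y}(s_{y,i})-u\big)-\frac{\alpha}{16}.$$
> 4. Let $\hat u$ be the largest $u\in\mathcal U$ with $S(u)\ge0$, or $0$ if there is none. Return $\bar r(x)+\gamma\hat u$.
>
> The state estimator is $\hat V_{t+1}^\alpha(s)=\mathsf M\hat Q_{t+1}^\alpha(s)$.

### 4.2 Sample Complexity Analysis

**Lemma 1.** There is a number $1\le\bar L\lesssim1$, computable in advance, such that (1) implies $\|\omega(x)\|_1\le\bar L$ for all $x$. Under (1), for any $p'\le1/2$, we can obtain $\|\hat\omega(x)-\omega(x)\|_1\le\theta$ with probability $1-p'$ by running the tests on $\lesssim\log(1/p')$ sampled states.

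**Lemma 2.** If computing $\hat\omega$ uses at most $c\ge1$ samples, then one run of $\hat V_t^\alpha$ uses $\lesssim c/\alpha$ samples, for every $t$.

The first power of $1/\alpha$ in Lemma 2 is what gives one factor of $H$ per feature.

## 5 Q-Learning with Missing Features

### 5.1 Tolerating Relative Errors

Algorithm 1 does not estimate a mean to within $\alpha$. Its error also contains a small multiple of the mean absolute deviation. To describe this, let $E_x(V)$ be the unique $u$ satisfying

$$P_x\big[(V-u)-\eta|V-u|\big]=0 .$$

This lower expectile is monotone in $V$ and commutes with adding constants. Hence, for any $b\ge0$, the equations

$$Q^-(x)=\max\{0,\ \bar r(x)-b(x)+\gamma E_x(V^-)\},\qquad V^-=\mathsf MQ^-\tag{4}$$

have a unique solution, with values in $[0,1]$. The penalty $b$ will account for pairs at which the features predict poorly.

**Proposition 1.** If $P$ has rank at most $n$ and $\eta\le1/(24\Lambda)$, then $Q^-\ge Q^*-U_b-72\eta\Lambda$.

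Thus a relative error $\eta$ at every step costs only $O(\eta n\log H)$ over the whole game.

### 5.2 Finding New Features

Let $\mathcal C=\mathcal K_m\cup(\{s_0\}\times\mathcal A)$. Define a distribution $\mu$ on pairs as follows. Choose a pair in $\mathcal C$ and $j\in\{0,\dots,k+1\}$ uniformly. Then make $j$ transitions, choosing each new action uniformly.

**Proposition 2.** Under (1), every $b\ge0$ and $x\in\mathcal C$ satisfy $U_b(x)\lesssim H^{k-m+1}\,\mathbb E_\mu b$.

We check the predictions on pairs drawn from $\mu$. A failed check supplies a new test and a new representative pair. Each new test makes evaluation more expensive by a factor of $H$, but by Proposition 2 it reduces the number of pairs to check by the same factor.

### 5.3 Reusing Samples

The oracle calls of Algorithm 1 do not depend on the current tables. We call the results of all calls in one run, carried to full recursion depth, a *record*. A record can be reused in every iteration.

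Each table entry is a nonincreasing function of $u$. After rounding, the tables therefore have short descriptions, and a union bound justifies the reuse.

### 5.4 Putting Together

The sizes $M\lesssim1$ and $N_\alpha\lesssim\alpha H^{k-m+1}$ below are fixed in Lemma 3.

> **Algorithm 2: one-sided Q-learning with missing features**
>
> Set $m=0$ and $R=\lceil H\log(8/\epsilon)\rceil$.
>
> 1. Begin stage $m$. For each level $\alpha$, draw a sample $X_\alpha$ of $N_\alpha$ pairs from $\mu$. Store one estimate $\hat\omega(x)$ for each $x\in X_\alpha$.
> 2. For each $\alpha$ and $x\in X_\alpha\cup\mathcal K_m$, draw $M$ successors of $x$, each with a record of level $\alpha'$.
> 3. For $t=0,\dots,R-1$, and for all $\alpha\in\mathcal L$ and $u\in\mathcal U$:
>    - Compute the empirical version $\hat F_{t,\alpha,u}$ of (2) from the records.
>    - Let $w_{t,\alpha,u}$ be its restriction to $\mathcal K_m$, rounded toward zero to multiples of $\theta/(2\bar L)$.
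>    - If $|\hat F_{t,\alpha,u}(x)-\hat\omega(x)^\top w_{t,\alpha,u}|>4\theta$ for some $x\in X_\alpha$, freeze the procedure inside the expectation in (2) as a new test. Set $G_{m+1}=F_{t,\alpha,u}$ and $x_{m+1}=x$. Increase $m$ and return to step 1, aborting if $m>k$.
> 4. Output the following strategy $\pi_1$. At time $i<R$ and state $s$, compute $\hat Q_{R-i}(s,\cdot):=\max_\alpha\hat Q_{R-i}^\alpha(s,\cdot)$ with fresh samples, and play optimally for these payoffs. From time $R$ on, play arbitrarily.

Following Jia et al. (2019), we obtain $\pi_2$ by running the same algorithm with rewards $1-r$ and the players' roles exchanged.

## 6 Sample Complexity of Algorithms 1–2

**Theorem 1.** Let Assumption 1 hold, and suppose that at most $k$ features are missing. For a 2-TBSG, or a game with general rounds, the two runs of Algorithm 2 are $(\epsilon,\delta)$-correct. Their sample complexity is at most

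$$H^{k+1}\exp\Big(C_k\sqrt{\log Z\,\log(HZ)}\Big),$$

where $C_k$ depends only on $k$.

*Proof sketch.* Each new test enlarges $\mathcal F_m$, so there are at most $k+1$ stages. In the last stage, the predictions are accurate outside a set that is rarely visited. The estimates are then bounded below, up to a small error, by the solution of (4), which is close to $Q^*$. They are also pessimistic, so $\pi_1$ nearly attains them.

In stage $m$, a record of level $\alpha'$ costs $\lesssim H^m/\alpha$ samples, and we need $\lesssim\alpha H^{k-m+1}$ such records. The product is $\lesssim H^{k+1}$ at every stage and level. Appendix A gives the full proof. ∎

**Theorem 2.** Let $k\ge0$, $H\ge\max\{2,k+1\}$, $\epsilon\le1/80$ and $\delta\le1/10$. Every algorithm that is $(\epsilon,\delta)$-correct on MDPs with $A=2$, $K=3$, $L=1$ and at most $k$ missing features has sample complexity at least

$$\frac12\Big(\frac{H}{k+1}\Big)^{k+1}.$$

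The lower bound extends to larger $A$ and $K$ by duplicating actions and adding isolated states.

**Corollary 1.** Fix $k\ge0$, $K\ge3$, $A\ge2$, $L\ge1$, $\epsilon\le1/80$ and $\delta\le1/10$. As $H\to\infty$, the minimax sample complexity is $H^{k+1+o(1)}$ for MDPs, for 2-TBSG, and for games with general rounds. The same holds if $k$ is fixed and $Z=H^{o(1)}$.

If no features are given and $P$ has rank $n\ge3$, we may supply the constant feature, leaving $n-1$ missing. The complexity then lies between $\Omega(H^{n-2})$ and $H^{n+o(1)}$.

The last result shows that Theorem 1 cannot be strengthened to $H^{k+O(1)}\epsilon^{-O(1)}$ with exponents $O(1)$ independent of $k$.

**Theorem 3.** Let $k\ge1$, $\epsilon\le3^{-k-1}/(20H)$ and $\delta\le1/10$. Consider games in which each round is a move of Player 1 followed by a reply of Player 2, with $A=3$, $K=k+2$, $L=1$ and at most $k$ missing features. Every $(\epsilon,\delta)$-correct algorithm has sample complexity at least $\frac13(H/2)^{2k+2}$.

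## 7 Conclusion

At fixed normalized accuracy, each feature missing from a linear transition model multiplies the sample complexity by the horizon, up to a subpolynomial factor. At accuracy of order $1/H$, the exponent can be twice as large in games with replies. We leave open the exact exponent at that finer accuracy, in particular for MDPs and 2-TBSG.

## A Proof of Theorem 1

### A.1 Cost of the Estimator

**Proof of Lemma 1.** Let $\varphi=(\phi,G_1,\dots,G_m)$, and let $\Phi$ have rows $\varphi(c)^\top$ for $c\in\mathcal K_m$. Gaussian elimination and (1) give $|\det\Phi|\ge\theta^m$, and $\omega(x)^\top=\varphi(x)^\top\Phi^{-1}$.

The Schur complement of the identity block in $\Phi$ is an $m\times m$ matrix with the same determinant. Its entries $(G_j-\Pi_0G_j)(x_i)$ are bounded by $2L$. By Cramer's rule, the entries of its inverse are at most $(2kL/\theta)^k$. The block inversion formula now gives a number $\bar L\lesssim1$ bounding both $\|\Phi^{-1}\|_\infty$ and $\|\omega(x)\|_1$.

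Estimate each $G_j$ at $x$ and on $\mathcal K_m$ to accuracy $\nu=\theta/(4n\bar L^2)$, using fresh samples. By Hoeffding's inequality, $\lesssim\log(1/p')$ runs suffice. Set $\hat\omega^\top=\hat\varphi^\top\hat\Phi^{-1}$, or $\hat\omega=0$ if $\hat\Phi$ is singular. When all estimates are accurate, $\|\hat\Phi^{-1}\|_\infty\le2\bar L$, and

$$(\hat\omega-\omega)^\top=\big[(\hat\varphi-\varphi)^\top-\omega^\top(\hat\Phi-\Phi)\big]\hat\Phi^{-1}$$

has $\ell_1$ norm at most $4n\bar L^2\nu=\theta$. ∎

**Proof of Lemma 2.** Let $C(\alpha)/\alpha$ be one plus the number of samples in a record of level $\alpha$. We have $n_y\le33\ell\iota y/(\rho\alpha)$, and each recursive call has level $\rho y\ge\sqrt\lambda\,\alpha$. Hence

$$C(\alpha)\le2Ac+Y\max_{\beta\in\mathcal L,\ \beta\ge\sqrt\lambda\alpha}C(\beta),\qquad Y=33A\ell^2\iota/\rho^2\le Z^{O(1)},$$

where an empty maximum is zero. The recursion depth is at most

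$$I=\frac{2\log(1/\alpha_0)}{\log\lambda}=O\Big(\sqrt{\log(HZ)/\log Z}\Big).$$

Therefore $C(\alpha)\le4AcY^I\lesssim c$. ∎

### A.2 Analysis of Relative Errors

**Proof of Proposition 1.** *Reduction to a Markov chain.* At each state, let Player 1 play optimally for $Q^*$ and Player 2 optimally for $Q^-$. The resulting rule $\pi$ satisfies $\pi Q^*\ge v^*$ and $\pi Q^-\le V^-$. Write $T=T^\pi$.

The equation defining $u=E_x(V^-)$ says that $u=\tilde P_xV^-$, where $\tilde P_x$ is proportional to $P_x\cdot(1-\eta\operatorname{sgn}(V^--u))$. Let $\tilde T$ be the kernel induced by $\tilde P$ and $\pi$. Then $|\tilde T-T|\le3\eta T$ entrywise, and

$$Q^-\ge\bar r-b+\gamma\tilde TQ^- .$$

Let $W$ solve $W=\max\{0,\bar r-b+\gamma TW\}$, so that $0\le W\le1$. Since $Q^*\le\bar r+\gamma TQ^*$, we have $W\ge Q^*-U_b$. It remains to bound $\Delta=W-Q^-$.

Put $d(x)=T_x|W-TW(x)|$. Where $W=0$ we have $\Delta\le0$. Where $W>0$,

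$$\Delta\le\gamma\tilde T\Delta+3\eta d,\qquad TW\ge W-1/H .\tag{5}$$

*A small set of thresholds.* We claim that there is a set $J\subset[0,1]$ with $|J|\le\Lambda$ such that

$$d(x)>1/H\quad\Longrightarrow\quad\operatorname{dist}(TW(x),J)\le d(x)/4 .\tag{6}$$

Fix a dyadic $\sigma\in(1/H,1]$. Among pairs with $\sigma/2<d(x)\le\sigma$, choose a maximal family $c_1,\dots,c_q$ whose means $TW(c_i)$ are at least $8\sigma$ apart. The sets $D_i=\{|W-TW(c_i)|<4\sigma\}$ are disjoint, and Markov's inequality gives $T(c_i,D_i)\ge3/4$.

The matrix $(T(c_i,D_j))_{ij}$ is thus strictly diagonally dominant, so $q\le\operatorname{rank}T\le n$. All means at this scale lie in $n$ intervals of length $16\sigma$. Within $[0,1]$, each interval is covered to distance $\sigma/8$ by $65$ points. Taking the union over the $\lceil\log_2H\rceil$ scales proves (6).

*A potential function.* Let $\Gamma(z)=\sum_{u\in J}(z-u)_+$. It is convex, nondecreasing and $\Lambda$-Lipschitz, and it maps $[0,1]$ into $[0,\Lambda]$.

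The function $u\mapsto T_x(W-u)_+-(TW(x)-u)_+$ is nonnegative and $1$-Lipschitz. It equals $d(x)/2$ at $u=TW(x)$. By (6), at every pair,

$$T\,\Gamma(W)\ge\Gamma(TW)+d/4-1/H .$$

Replacing $T$ by $\tilde T$ changes the left side by at most $3\eta\Lambda d\le d/8$. Where $W>0$, the second inequality of (5) then gives

$$d/8\le\tilde T\,\Gamma(W)-\Gamma(W)+(\Lambda+1)/H\le\gamma\tilde T\,\Gamma(W)-\Gamma(W)+3\Lambda/H .$$

Hence $\Psi=\Delta+24\eta\Gamma(W)$ satisfies $\Psi\le\gamma\tilde T\Psi+72\eta\Lambda/H$ where $W>0$. Where $W=0$, we have $\Psi\le0$. Evaluating at a maximizer of $\Psi$ gives $\Delta\le\Psi\le72\eta\Lambda$. ∎

### A.3 Analysis of the Exploration

**Proof of Proposition 2.** Fix $\pi$. Write $T=T^\pi$, $\mathcal R=(I-\gamma T)^{-1}$ and

$$\tau=\max\{T^jb(c):c\in\mathcal C,\ 0\le j\le k+1\}.$$

Comparing $\pi$ with uniform play gives $\tau\le(n+A)(k+2)A^{k+1}\mathbb E_\mu b\lesssim\mathbb E_\mu b$.

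The functions $Tb,\dots,T^{k-m+1}b$ lie in $\mathcal F$, in which $\mathcal F_m$ has codimension at most $k-m$. Hence some monic polynomial $q$ of degree $d\le k-m$ satisfies $q(T)Tb\in\mathcal F_m$. Let $z_1,\dots,z_d\in\mathbb C$ be its roots, ordered so that $|z_i|\le1+1/(2H)$ exactly when $i\le e$. Put

$$S_i=\frac{T-z_iI}{1+|z_i|},\qquad v_i=S_1\cdots S_i\,Tb .$$

The coefficients of $S_1\cdots S_i$, as a polynomial in $T$, have absolute sum at most one. Thus $|v_i|\le\tau$ on $\mathcal C$. Since $v_d\in\mathcal F_m$, Lemma 1 gives $\|v_d\|\le\bar L\tau$.

For $i>e$, the Neumann series gives $\|S_i^{-1}\|\le(|z_i|+1)/(|z_i|-1)\le5H$. Fix $x\in\mathcal C$ and let $a_i=|\mathcal Rv_i(x)|$. It follows that $a_e\le H(5H)^{d-e}\bar L\tau$.

For $1\le i\le e$, use the identity

$$(1-\gamma z_i)\mathcal Rv_{i-1}=v_{i-1}+\gamma(1+|z_i|)\mathcal Rv_i .$$

Here $|1-\gamma z_i|\ge1/(2H)$ and $\gamma(1+|z_i|)\le2$, so $a_{i-1}\le2H\tau+4Ha_i$. Since $H\ge2$, downward induction gives $a_0\le H(5H)^d\bar L\tau$. Finally,

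$$\mathcal Rb(x)\le\tau+a_0\lesssim H^{k-m+1}\mathbb E_\mu b .\qquad∎$$

### A.4 Analysis of the Confidence Bounds

Fix a stage in which (1) holds, and condition on earlier stages. Put $\delta'=\delta/(6(k+1))$. Define

$$B_\alpha=\Big\{x:\ |h(x)|>n\max_{X_\alpha}|h|\text{ for some }h\in\mathcal F\Big\},\qquad b=\sum_{\alpha\in\mathcal L}4\lambda\alpha\,\mathbf 1_{B_\alpha}.$$

Throughout the stage, Lemma 1 is used with $p'=\min\{p/(2A),\ \delta'/\sum_\alpha N_\alpha\}$.

**Lemma 3.** We can choose $N_\alpha\lesssim\alpha H^{k-m+1}$ and $M\lesssim1$ so that each of the following events has probability at least $1-\delta'$.

- $\mathcal E_1$: $U_b(s_0,a)\le\epsilon/8$ for every $a$.
- $\mathcal E_2$: every stored $\hat\omega(x)$ has $\ell_1$ error at most $\theta$.
- $\mathcal E_3$: every computed $\hat F_{t,\alpha,u}(x)$ has error at most $\theta/(2\bar L)$.

**Proof.** For $\mathcal E_1$ we use sample compression (Littlestone and Warmuth, 1986). Identify each pair with its evaluation functional on $\mathcal F$. For a set $J$ of at most $n$ sample points, let $C_J$ contain the pairs that are combinations of $J$ with coefficients in $[-1,1]$. Then $C_J\cap B_\alpha=\emptyset$.

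If $J$ is a maximum-volume basis of the span of $X_\alpha$, Cramer's rule gives $X_\alpha\subseteq C_J$. For a fixed set of indices, the probability that $X_\alpha\subseteq C_J$ and $\mu(C_J)<1-\tau$ is at most $e^{-\tau(N_\alpha-n)}$. There are at most $(N_\alpha+1)^n$ index sets. So, with probability $1-\delta'$, every level satisfies

$$\mu(B_\alpha)\le\frac{n\log(N_\alpha+1)+\log(\ell/\delta')}{N_\alpha-n}.$$

By Proposition 2 and $\alpha H\ge\epsilon/16$, a suitable $N_\alpha\lesssim\alpha H^{k-m+1}$ gives $\mathcal E_1$.

The choice of $p'$ gives $\mathcal E_2$, and $\log(1/p')\lesssim1$.

For $\mathcal E_3$, note that $u\mapsto w_{t,\alpha,u}(c)$ is nonincreasing and takes values in a fixed set of size at most $4\bar L/\theta+1$. There are at most $(|\mathcal U|+1)^{4\bar L/\theta+1}$ such functions.

The map from a record to $\hat V_t^{\alpha'}$ is determined by $\min\{t,\ell\}$ and the tables of the preceding $\ell$ iterations. These consist of at most $n\ell^2$ such functions. The logarithm of the number of possible maps is therefore $\lesssim1$. Condition on the $X_\alpha$ and apply Hoeffding's inequality, with a union bound over these maps and all $\alpha,u,x$. This shows that $M\lesssim1$ suffices. ∎

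On $\mathcal E_2\cap\mathcal E_3$, each table entry has error at most $\theta/\bar L$. An accurate $\hat\omega(x)$ therefore gives

$$|\hat\omega(x)^\top w_{t,\alpha,u}-\Pi_mF_{t,\alpha,u}(x)|\le2\theta .$$

The discrepancy checked in Algorithm 2 is thus within $3\theta$ of $|(F_{t,\alpha,u}-\Pi_mF_{t,\alpha,u})(x)|$.

Consequently, a failed check preserves (1) and adds an element of $\mathcal F\setminus\mathcal F_m$. This can happen at most $k$ times. With probability $1-\delta/2$, all three events hold in every stage and the algorithm does not abort. We condition on such a run and fix the tables of its last stage.

In that stage, $F_{t,\alpha,u}-\Pi_mF_{t,\alpha,u}\in\mathcal F$ is bounded by $7\theta$ on $X_\alpha$, and hence by $7n\theta$ outside $B_\alpha$. Since $9n\theta\lambda=1/32$, an accurate $\hat\omega(x)$ gives, for every $u$,

$$\lambda\alpha\,\big|\operatorname{clip}_1(\hat\omega(x)^\top w_{t,\alpha,u})-F_{t,\alpha,u}(x)\big|\le\frac\alpha{32}+\frac{b(x)}2 .\tag{7}$$

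### A.5 Analysis of the Estimates from Two Sides

From now on, probabilities refer to fresh runs of the estimators. Let $\hat V_t=\mathsf M\max_\alpha\hat Q_t^\alpha$ for $t\ge1$, let $\hat V_0=0$, and put $\bar V_t=\mathbb E\hat V_t$. Since $\mathsf M$ is monotone, $\hat V_t(s)$ stochastically dominates every $\hat V_t^\alpha(s)$.

Define $e_0=1$ and $e_{t+1}=\gamma e_t+\alpha_0$. Write $[\alpha]=\alpha$ for $\alpha>\alpha_0$, and $[\alpha_0]=0$.

**Lemma 4.** For every $t<R$, $\alpha$ and $x$, with probability at least $1-p/A$,

$$Q^-(x)-e_{t+1}-[\alpha]\ \le\ \hat Q_{t+1}^\alpha(x)\ \le\ \bar r(x)+\gamma P_x\bar V_t+b(x).$$

**Proof.** We use induction on $t$. The induction hypothesis and a union bound over actions give

$$\Pr\big(\hat V_t^\beta(s)<V^-(s)-e_t-[\beta]\big)\le p\qquad\text{for all }s\text{ and }\beta\in\mathcal L.\tag{8}$$

For $t=0$ this is immediate.

*A concentration bound.* Let $|g|\le y$ be a random variable, let $Y=g-2\rho|g|$, and let $\bar Y$ be an average of $n_y$ independent copies. Apply $e^v\le1+v+v^2$ to $v=\pm\rho Y/y$, and note that $\rho Y^2/y\le2\rho|g|$. Chernoff's method shows that each of the inequalities

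$$\mathbb Eg-4\rho\,\mathbb E|g|-\frac{\alpha}{32\ell}\ \le\ \bar Y\ \le\ \mathbb Eg+\frac{\alpha}{32\ell}\tag{9}$$

fails with probability at most $e^{-\iota}$. We use each direction once for every $u$ and $y$. Including the event that $\hat\omega(x)$ is inaccurate, the total failure probability is at most $2\ell|\mathcal U|e^{-\iota}+p'\le p/A$.

*Upper bound.* By (7) and (9),

$$S(u)\le\mathbb E\operatorname{clip}_{\lambda\alpha}\big(\hat V_t^{\alpha'}(s')-u\big)+\sum_y\mathbb E\,g_y\big(\hat V_t^{\rho y}(s')-u\big)+b(x).$$

All functions on the right are nondecreasing, so we may replace each estimator by $\hat V_t$. Identity (3) then gives $S(u)\le P_x\bar V_t-u+b(x)$. Hence $\hat u\le P_x\bar V_t+b(x)$.

*Lower bound.* Put

$$\underline V=\max\{0,V^--e_t\},\qquad z=\underline V(s')-u,\qquad q_y=P_x(|z|\ge y/2).$$

For one sample at scale $y$, let $g=g_y(z-\rho y)$ if $\hat V_t^{\rho y}(s')\ge\underline V(s')-\rho y$, and let $g=-y$ otherwise. By (8), the second case has probability at most $p$. The sample's contribution to the average in $S(u)$ is at least $g-2\rho|g|$.

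Since $g_y$ is $1$-Lipschitz and vanishes on $[-y,y]$,

$$\mathbb Eg\ge\mathbb Eg_y(z)-\rho yq_y-2py,\qquad\mathbb E|g|\le y(q_y+p).$$

By (9), the average at scale $y$ is at least

$$\mathbb Eg_y(z)-5\rho yq_y-3py-\frac\alpha{32\ell}.$$

We have $\sum_yyq_y\le4\mathbb E|z|$ and $\sum_yy\le2$. Moreover, (8) gives

$$\lambda\alpha F_{t,\alpha,u}(x)\ge\mathbb E\operatorname{clip}_{\lambda\alpha}(z)-[\alpha']-p .$$

Combine these bounds with (3), (7), $\eta=20\rho$ and $7p\le\alpha/16$. This yields

$$S(u)\ge\mathbb E\big(z-\eta|z|\big)-[\alpha']-\frac{3\alpha}{16}-\frac{b(x)}2 .$$

The first term vanishes at $u=E_x(\underline V)$ and decreases in $u$ at rate at least $1/2$. The grid spacing is at most $\alpha/8$, so

$$\hat u\ge E_x(\underline V)-2[\alpha']-\alpha/2-b(x).$$

Finally, $E_x(\underline V)\ge E_x(V^-)-e_t$ and $2[\alpha']+\alpha/2\le[\alpha]+\alpha_0$. Together with $\hat Q^\alpha_{t+1}\ge0$ and (4), this proves the lower bound. ∎

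### A.6 Proof of Theorem 1

*Correctness.* At any state $s$, the upper bound of Lemma 4 holds for all actions and levels with probability at least $1-\ell p$. Player 1 plays optimally for $\hat Q_{t+1}(s,\cdot)$. Whatever Player 2 does, the resulting action $a$ therefore satisfies

$$\bar V_{t+1}(s)\le\mathbb E\big[\bar r+b+\gamma P\bar V_t\big](s,a)+\ell p .$$

Apply this along the first $R$ moves. Later rewards are nonnegative, so $\mathcal E_1$ gives, for every $\bar\pi_2$,

$$V^{\pi_1,\bar\pi_2}(s_0)\ge\bar V_R(s_0)-\epsilon/8-H\ell p .$$

The lower bound of Lemma 4 at level $\alpha_0$ gives $\bar V_R(s_0)\ge V^-(s_0)-e_R-p$, where $e_R\le\gamma^R+H\alpha_0\le\epsilon/4$. Proposition 1 gives $V^-(s_0)\ge v^*(s_0)-\epsilon/8-\epsilon/4$.

Since $(H\ell+1)p\le\epsilon/4$, we obtain $V^{\pi_1,\bar\pi_2}(s_0)\ge v^*(s_0)-\epsilon$. The flipped game has value $1-v^*$, so the second run gives the guarantee for $\pi_2$. Both runs succeed with probability at least $1-\delta$.

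*Sample count.* Let $c_m\ge1$ bound the cost of $\hat\omega$ in stages up to $m$, with $c_0=1$. By Lemma 2, a test created in stage $m$ costs $\lesssim c_m/\alpha_0\lesssim Hc_m$. Lemma 1 gives $c_{m+1}\lesssim Hc_m$, and hence $c_m\lesssim H^m$.

Stage $m$ therefore uses

$$\lesssim\sum_{\alpha\in\mathcal L}(N_\alpha+n)\,M\,\frac{c_m}{\alpha}\ \lesssim\ H^{k+1}$$

samples, and there are at most $k+1$ stages. Each move of the output strategy uses $\lesssim c_k/\alpha_0\lesssim H^{k+1}$ samples. ∎

## B Proof of Theorem 2

Let $\varrho=(k+1)/H$, and let $\sigma\in\{0,1\}$ be unknown. First suppose $k\ge1$.

*States and features.* There is a start state $s_0$, an absorbing goal with reward $1$, and two sets of $D^2$ states each, called *offers* and *plain states*. Here $D$ is a large integer. All other rewards are zero. An offer has two actions, *wait* and *accept*.

The given feature is $e_1$ on wait pairs, $e_2$ at the goal, and $e_3$ on accept pairs and at plain states. Each pair with feature $e_3$ has a hidden type in $\{0,\dots,k\}$. Types come from a uniformly random assignment of labels:

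- $D$ offers are *good*. Their accept action has type $1$.
- For each $j\in\{1,\dots,k\}$ and each action $a$, exactly $D$ plain states have label $(j,a)$. At these states, called states of level $j$, action $a$ has type $j$.
- All remaining pairs with feature $e_3$ have type $0$.

*Transitions.* Each transition is uniform within the indicated class of states.

- Waiting leads to a good offer with probability $\varrho$, and otherwise to an unlabeled offer.
- Type $0$ leads to an unlabeled plain state.
- Type $j$, for $1\le j<k$, leads to level $j+1$ with probability $\varrho$, and otherwise to level $j$.
- Type $k$ leads to the goal with probability $\sigma\varrho$, and otherwise to level $k$.

At $s_0$, the first action is a wait pair. The second leads to the goal with probability $c=1/(8\gamma)$ and otherwise behaves as type $0$. Its feature is $ce_2+(1-c)e_3$. The indicators of types $1,\dots,k$ are the missing features, and $L=1$.

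*Values.* The second action at $s_0$ has value $1/8$. The first has value $0$ if $\sigma=0$. If $\sigma=1$, the player can reach the goal after a sum of $k+1$ geometric times, each of mean $1/\varrho$. By Jensen's inequality, the first action then has value at least $\gamma^H\ge1/4$.

A wrong first move thus loses at least $1/8\ge10\epsilon$. A correct algorithm makes the right first move with probability at least $0.9^2>0.8$. Its observations under $\sigma=0$ and $\sigma=1$ must therefore be at total variation distance at least $0.6$.

*Indistinguishability.* Fix a budget $N$, take $\sigma=0$, and reveal each label when its state is first seen. Let $D\to\infty$. Except with probability $o(1)$, every new state that the algorithm names by itself is unlabeled, and the oracle never returns an offer or plain state seen before.

By symmetry, a new state returned by the oracle is uniform among unseen states of its kind, whatever its label. Up to probability $o(1)$, we may therefore use an ideal experiment in which the observations are independent of the labels.

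Condition on these observations. A queried pair can have type $k$ only if it descends from an accept pair, through some number $t$ of transitions. The offer must have been good, all $t$ subsequent actions must have been the labeled ones, and the level must have advanced $k-1$ times. The probability of this is at most

$$\varrho\cdot2^{-t}\binom t{k-1}\varrho^{k-1}\le\varrho^k .$$

Couple the runs for $\sigma=0$ and $\sigma=1$ until a query of type $k$ reaches the goal. This happens with probability at most $N\varrho^{k+1}+o(1)$. Hence $N\ge0.6\,\varrho^{-(k+1)}$.

For $k=0$, use no labels and let waiting reach the goal with probability $\sigma\varrho$. The same coupling gives $N\varrho\ge0.6$. ∎

## C Proof of Theorem 3

In this appendix we use unnormalized values and subtract $H/2$ from them. Let $\sigma\in\{\pm1\}$ be unknown.

*Construction.* States have a visible level $j\in\{1,\dots,k+1\}$ and a label $(b,b')\in\{\pm1\}^2$. At level $k+1$ we always have $b=\sigma$. At level $1$ the bit $b'$ is visible. All other bits are assigned at random, in equal proportions, to a large set of states.

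A pair of *type* $(j,b)$ draws a sign $b'$ of mean $b/H$. It then moves to a uniform state of level $j$ with label $(b,b')$.

At a state of level $1$, every outcome has reward $\frac12+\frac{b'}3$ and type $(1,b)$. At level $j\ge2$, Player 1 passes or claims, and Player 2 may concede or challenge a claim:

| Outcome | Reward | Type |
|---|---|---|
| pass | $\frac12-3^{-j}$ | $(j,b)$ |
| claim, concede | $\frac12+3^{-j}$ | $(j,b)$ |
| claim, challenge | $\frac12$ | $(j-1,b')$ |

At $s_0$ the reward is $\frac12$. Player 1 chooses between a pair of type $(k+1,\sigma)$ and a move to an absorbing state with reward $\frac12$.

The $k+2$ given features indicate the level of the destination or the absorbing state. The $k$ missing features are the signs $b$ of pairs whose destination has level $j$, for $j=1,\dots,k$.

*Values.* We claim that a pair of type $(j,b)$ has expected next value $b3^{-j}$. Substitute this into the Bellman equation. For $j\ge2$, a state with label $(b,b')$ has value

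$$3^{-j}\max\big\{\gamma b-1,\ \min\{\gamma b+1,\ 3\gamma b'\}\big\}=3^{-j}(\gamma b+b'),$$

because $\gamma\ge1/2$. The last expression also holds for $j=1$. Averaging over $b'$ gives $3^{-j}b(\gamma+1/H)=b3^{-j}$, so the claim follows from uniqueness of the fixed point.

In normalized units, a wrong first move loses $\gamma3^{-k-1}/H\ge10\epsilon$. A correct algorithm must therefore identify $\sigma$ with probability at least $0.8$.

*An ideal experiment.* As in Appendix B, let the number of states tend to infinity, so that no state repeats. A state chosen by the algorithm itself has a label independent of $\sigma$, apart from $b$ at the top level. Queries below it that are not of type $(k+1,\sigma)$ can thus be simulated privately.

What remains is an adaptive version of broadcasting on a tree (Evans et al., 2000). A *$0$-source* displays its bit. Each call to a *$j$-source* with bit $b$ creates a $(j-1)$-source whose bit has mean $b/H$. The algorithm starts with one $(k+1)$-source with bit $\sigma$ and may call any source that it holds.

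Consider a $j$-source with a uniform bit, where $j\ge1$. Let a randomized algorithm make a bounded, possibly random, number $N$ of calls to it and its descendants. Let $\zeta$ be the resulting posterior mean of the bit. We claim that

$$\mathbb E\zeta^2\le\kappa_j\,\mathbb EN,\qquad\kappa_j=(4/H^2)^j .\tag{10}$$

Let $\mathbb P_b$ be the law of the observations given the bit $b$. Let $\mathbb P_0$ be their law when all children have uniform bits, and $\mathbb P_b^{(i)}$ their law when only child $i$ is made uniform. Let $\zeta_i$ be the posterior mean of the bit of child $i$ under a uniform prior, with $\zeta_i=0$ if that child is never created. Then

$$\frac{d\mathbb P_b}{d\mathbb P_0}=\prod_i\Big(1+\frac{b\zeta_i}H\Big),\qquad\frac{d\mathbb P_b}{d\mathbb P_b^{(i)}}=1+\frac{b\zeta_i}H\ge\frac12,\qquad\mathbb E_b^{(i)}\zeta_i=0 .$$

For $j\ge2$, let $N_i$ count calls to child $i$ and its descendants. The rest of the experiment can be simulated privately, so induction gives $\mathbb E_b^{(i)}\zeta_i^2\le\kappa_{j-1}\mathbb E_b^{(i)}N_i$. For $j=1$, the same bound holds with $\kappa_0=1$ and $N_i$ the indicator that child $i$ is created. In both cases $\sum_iN_i\le N$.

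Using $\log(1+v)\le v$, we obtain

$$\mathrm{KL}(\mathbb P_b\|\mathbb P_0)\le\sum_i\frac bH\,\mathbb E_b\zeta_i=\frac1{H^2}\sum_i\mathbb E_b^{(i)}\zeta_i^2\le\frac{2\kappa_{j-1}}{H^2}\,\mathbb E_bN .$$

By Pinsker's inequality, $\mathbb E\zeta^2$ is at most twice the mutual information between the bit and the observations. This is in turn at most $\sum_{b=\pm1}\mathrm{KL}(\mathbb P_b\|\mathbb P_0)$, which proves (10).

Identifying $\sigma$ with probability $0.8$ requires $\mathbb E|\zeta|\ge0.6$. Taking $j=k+1$ in (10) gives $N\ge0.36\,(H/2)^{2k+2}$. ∎
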